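# Semi-Supervised Certification of Learning Algorithms by Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalization error bound certifies one trained classifier. Certifying a learning algorithm, that is, its expected error after training on $t$ fresh examples, is harder. With labeled data alone, no assumption-free black-box confidence interval is short unless the sample is many times larger than $t$. We show that for finite label sets, under mild conditions, the surplus examples can be unlabeled.

We give two intervals based on cross-validation. Both are valid at finite sample sizes for every deterministic algorithm and every distribution, and assumptions enter only in bounding their widths. Let $\sigma$ be the standard deviation of the algorithm's error over training samples. If every label has conditional probability at least $\eta>0$, the first interval has expected width $O(\sigma\sqrt{t/n}+1/\sqrt n+t/m)$ from $n\ge 14t/\eta$ labeled and $m\ge n$ unlabeled examples, for fixed $\eta$ and confidence. All three terms are necessary in the worst case. The second interval uses only $(1+\gamma)t$ labels, for any fixed $\gamma>0$. It reaches any fixed accuracy as $t\to\infty$ if the labels are noisy in the same sense and $\sigma\to0$, or if the error concentrates even when a few training examples are altered. The results concern sample sizes, and both methods are computationally expensive.

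## 1 Introduction

Model selection is a choice between learning algorithms. A guarantee for the chosen classifier says that one training run went well. It does not say that the algorithm is good, that it beats its competitors, or that the result would be reproduced on new data. This paper is about guarantees of the second kind.

We use the semi-supervised setting of Kääriäinen [1]. An unknown distribution $D$ on $\mathcal X\times\mathcal Y$, with $2\le K=|\mathcal Y|<\infty$, generates a labeled sample $S\sim D^n$ and an independent unlabeled sample $U\sim D_{\mathcal X}^m$. The error of a classifier is $\epsilon(f)=\mathbb P(f(X)\ne Y)$. A *model* is any deterministic measurable learning algorithm $A$. For a training size $t<n$, its *risk* and *spread* are given by

$$R=\mathbb E\,\epsilon(A(T)),\qquad \sigma^2=\operatorname{Var}\epsilon(A(T)),\qquad T\sim D^t .$$

In practice, risks are estimated and compared by cross-validation (CV), and attaching honest error bars to these estimates is an old problem [2]. Without assumptions, the available remedy is to train on about $n/t$ disjoint batches. At fixed confidence, the empirical Bernstein inequality [3] then gives an interval with width of order

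$$\sigma\sqrt{t/n}+1/\sqrt n+t/n .$$

Luo and Barber [4] showed that black-box methods cannot avoid the last term, even when the algorithm is in fact perfectly well behaved. Thus, when $n$ is proportional to $t$, as it is in CV, valid intervals do not shrink at all.

We show that unlabeled data removes this obstacle. We construct two intervals that are valid for all $A$ and $D$.

- The first replaces $t/n$ by $t/m$ in the expression above. This width bound needs every label to have conditional probability at least $\eta$, and $m\ge n\ge14t/\eta$. Its constant depends on $\eta$ and the confidence, and it is optimal in the worst case up to that constant (Theorems 2–4). For a model with $\sigma=O(t^{-1/2})$, the number of labels needed for width $O(t^{-1/2})$ falls from order $t^{3/2}$ to order $t$.
- The second uses $(1+\gamma)t$ labels and $O(t\log(1/\delta)/\beta)$ unlabeled examples for accuracy $\beta$ and confidence $1-\delta$. With these parameters fixed, its endpoints approach $R\pm\beta$ as $t\to\infty$ if the labels are noisy and $\sigma\to0$ at any rate. Without noise, a robust form of concentration suffices (Theorems 5 and 6). The condition $\sigma\to0$ alone is not enough for any method.

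The proofs rest on two general results about independent variables. Theorem 1 shows that a jackknife series, evaluated at one sample, is an upper confidence bound for the variance of any bounded statistic. Lemma 5 shows that any event of non-negligible probability can be reached from a random subsample by adding a number of points that does not grow with the sample size.

The semi-supervised bounds of [1, 5, 6] and the work on estimability in [7, 8] concern the error of a trained classifier. For the risk of an algorithm, there is no unbiased estimator of the variance of $k$-fold CV [9], and asymptotic intervals are known under stability assumptions [10, 11]. Stability itself faces barriers to black-box testing [12, 13]. Theorem 1 uses higher-order differences, as does Houdré's iterated jackknife [14]. That work and the Efron–Stein inequality [15] compare the variance with the *expectation* of such quantities, while the high-probability estimates of [16] assume worst-case bounds on first and second differences. Our use of negative moments and tensorization is borrowed from reverse hypercontractivity [17]. Liu, van Handel and Verdú [18] used that technique in place of the blowing-up lemma, to which Lemma 5 is related.

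## 2 Model evaluation based on cross-validation estimates

For a sequence $z$ of $s>t$ labeled examples, the complete CV estimate is defined as follows.

- For every ordered choice of $t$ of the $s$ positions, train $A$ on the chosen examples.
- Compute the error rate of the resulting classifier on the other $s-t$ examples.
- Let $\mathrm{CV}_s(z)$ be the average of these error rates.

The function $\mathrm{CV}_s$ is symmetric, takes values in $[0,1]$, and has mean $R$ under $D^s$. We use its Hoeffding decomposition [19],

$$\mathrm{CV}_s(z)=R+\sum_{\emptyset\ne I\subseteq[s]}F_I(z),\qquad \zeta_l=\sum_{|I|=l}\mathbb E F_I^2 .$$

The identity holds pointwise. Each $F_I$ is a symmetric function of $(z_i)_{i\in I}$, the same for all $I$ of a given size, and it integrates to zero in each argument. In particular, the $F_I$ are orthogonal.

**Lemma 1** *For $1\le u\le s-t$,*
$$\sum_{l\ge1}\Big(\frac{s}{t+u}\Big)^l\zeta_l\le\sigma^2+\frac1{4u}.$$

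*Proof.* The estimate $\mathrm{CV}_{t+u}$ is an average of hold-out estimates with $u$ test examples. Each has variance at most $\sigma^2+1/(4u)$, and hence so does their average. Let $\zeta'_l$ be the analogue of $\zeta_l$ for $\mathrm{CV}_{t+u}$, so that $\sum_l\zeta_l'$ is this variance.

Now $\mathrm{CV}_s$ is the average of $\mathrm{CV}_{t+u}$ over all subsets of size $t+u$. A given $l$-set lies in a fraction $\binom{t+u}{l}/\binom sl$ of them. Therefore $\zeta_l=\zeta_l'\binom{t+u}{l}/\binom sl\le((t+u)/s)^l\zeta'_l$. □

So CV is accurate whenever $\sigma$ is small and $s-t$ is large. The difficulty is to know that $\sigma$ is small. The algorithm may react violently to an example, or to a combination of examples, that occurs in many training samples but is absent from ours.

## 3 Model selection based on confidence intervals

### 3.1 Structural risk minimization for models

An interval $[R^-,R^+]$ is *valid at level $\delta$* if it contains $R$ with probability at least $1-\delta$, for every $A$ and every $D$. It is *black-box* if it accesses $A$ only through finitely many runs on training sets of its choice.

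Valid intervals fit into the structural risk minimization scheme used in [1]. Given $N$ models with risks $R_1,\dots,R_N$:

- Compute an interval $[R_j^-,R_j^+]$ at level $\delta/N$ for each model.
- Select $j^*=\arg\min_jR_j^+$.

By the union bound, with probability at least $1-\delta$,

$$R_{j^*}\le R^+_{j^*}\le\min_j\big(R_j+R_j^+-R_j^-\big). \tag{1}$$

On the same event, every model with $R_j^->R_{j^*}^+$ is worse than the selected one. For (1) to be useful, only one good model needs a short interval.

### 3.2 An upper confidence bound for the variance

Let $F$ be a bounded function of independent variables $Z=(Z_1,\dots,Z_n)$, and let $Z'$ be an independent copy of $Z$. Write $Z^I$ for $Z$ with $Z_i$ replaced by $Z_i'$ for all $i\in I$. Define

$$\Delta_JF=\sum_{I\subseteq J}(-1)^{|J\setminus I|}F(Z^I),\qquad V(Z)=\sum_{\emptyset\ne J\subseteq[n]}3^{|J|}\,\mathbb E\big[(\Delta_JF)^2\mid Z\big]. \tag{2}$$

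The terms with $|J|=1$ form a multiple of the Efron–Stein statistic, which can vanish on most samples even when the variance is positive. We show that the full series is rarely much smaller than the variance. We begin with one coordinate.

**Lemma 2** *Let $H,H'$ be independent copies of a bounded random vector in a real Hilbert space, with $\mathbb E\|H\|^2>0$. Then $Q=\|H\|^2+3\,\mathbb E[\|H'-H\|^2\mid H]$ is positive, and $\mathbb E[1/Q]\le1/\mathbb E\|H\|^2$.*

*Proof.* Write $H=h+\xi$ with $h=\mathbb EH$. Put $v=\mathbb E\|\xi\|^2$, $a=\|h\|^2+3v$ and $b=\langle h,\xi\rangle/a$. Then $\mathbb Eb=0$, and $ab^2\le\|\xi\|^2$ by the Cauchy–Schwarz inequality. Hence $\mathbb Eb^2\le v/a$ and

$$Q=a+2\langle h,\xi\rangle+4\|\xi\|^2\ge a(1+2b+4b^2)>0 .$$

Since $4b\le1+2b+4b^2$ for all real $b$,

$$\frac1{1+2b+4b^2}=1-2b+\frac{8b^3}{1+2b+4b^2}\le1-2b+2b^2 .$$

Thus $\mathbb E[1/Q]\le(1+2v/a)/a\le1/(a-2v)$, and $a-2v=\mathbb E\|H\|^2$. □

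**Theorem 1** *For every bounded function $F$ of independent variables with $\operatorname{Var}F>0$,*
$$\mathbb E\left[\frac{\operatorname{Var}F}{V(Z)}\right]\le1 .$$
*In particular, $\operatorname{Var}F\le V(Z)/\delta$ with probability at least $1-\delta$.*

*Proof.* For $0\le j\le n$, let

$$V_j=\operatorname{Var}(F\mid Z_{\le j})+\sum_{\emptyset\ne J\subseteq[j]}3^{|J|}\,\mathbb E\big[(\Delta_JF)^2\mid Z_{\le j}\big].$$

Then $V_0=\operatorname{Var}F$ and $V_n=V(Z)$. It suffices to show that $V_{j-1}>0$ implies $V_j>0$ and $\mathbb E[1/V_j\mid Z_{<j}]\le1/V_{j-1}$.

Fix $Z_{<j}$. Let $\mu(z)=\mathbb E[F\mid Z_{<j},Z_j=z]$ and $v_0=\operatorname{Var}\mu(Z_j)$. Let $H(z)$ be the vector with components

$$\sqrt{v_0},\qquad F-\mu(z),\qquad 3^{|J|/2}\Delta_JF\quad(\emptyset\ne J\subseteq[j-1]).$$

Here we set $Z_j=z$ and regard each component as an $L^2$ function of $(Z'_{<j},Z_{>j})$. By the law of total variance, $\mathbb E\|H(Z_j)\|^2=V_{j-1}$.

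The components of $H(Z_j')-H(z)$ are

$$0,\qquad \Delta_{\{j\}}F-\big(\mu(Z_j')-\mu(z)\big),\qquad 3^{|J|/2}\Delta_{J\cup\{j\}}F .$$

Moreover, $\mu(Z'_j)-\mu(z)$ is the mean of $\Delta_{\{j\}}F$ given $Z_j'$. Hence the variable $Q$ of Lemma 2, evaluated at $Z_j=z$, satisfies

$$Q=V_j+v_0-3\,\mathbb E\big(\mu(Z'_j)-\mu(z)\big)^2\le V_j ,$$

because the last expectation is at least $v_0$. Lemma 2 gives the required step. The final claim is Markov's inequality. □

### 3.3 A semi-supervised cross-validation interval

The series (2) involves fresh labeled examples, which we do not have. Its terms are nonnegative, however, so we can bound it by taking unlabeled examples and summing over all their possible labels.

Choose a block size $s$ with $t<s\le n\le m$. We assume that $s$ divides $n$ and $n$ divides $m$. This can be arranged by discarding less than half of each sample. Put $b=n/s$ and $r=1+m/n$.

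- Split $S$ into $b$ blocks of size $s$. Let $\hat R$ be the average of $\mathrm{CV}_s$ over the blocks.
- Split $U$ into groups $U_1,\dots,U_n$ of size $r-1$, one for each labeled example.
- Compute
$$\hat V=\sum_{\emptyset\ne J\subseteq[n]}\Big(\frac3r\Big)^{|J|}\sum_{x\in\prod_{i\in J}U_i}\ \sum_{y\in\mathcal Y^J}(\Delta_J\hat R)^2 ,$$
where $\Delta_J\hat R$ is formed at $S$ with replacements $Z_i'=(x_i,y_i)$. Repeated inputs are counted with multiplicity.

For the analysis, give the unlabeled examples their hidden true labels. Form a *table* with $n$ rows and $r$ columns. Row $i$ consists of the $i$th labeled example and the members of $U_i$, in random order. The entries of the table are iid from $D$. Given the table, the positions $c_1,\dots,c_n$ of the labeled examples are independent and uniform on $[r]$.

Let $\mu_j$ and $v_j$ be the mean and variance, given the table, of $\mathrm{CV}_s$ on block $j$. Let $\bar\mu$ and $\bar v$ be their averages over the blocks, and put $a=\mathbb Ev_j$. Note that $\mathbb E\bar\mu=R$. The next proof uses Hoeffding's averaging device [20].

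**Lemma 3** *Both $\bar\mu$ and $\bar v$ have variance at most $as/m$.*

*Proof.* Fix a block and shuffle each of its rows again. Unconditionally, the resulting columns are independent samples from $D^s$. The average of $\mathrm{CV}_s$ over these columns has conditional expectation $\mu_j$ given the original table. By Jensen's inequality,

$$\operatorname{Var}\mu_j\le\frac{\operatorname{Var}\mathrm{CV}_s}{r}=\frac{a+\operatorname{Var}\mu_j}{r}.$$

So $\operatorname{Var}\mu_j\le a/(r-1)$.

Next, form $\lfloor r/2\rfloor$ disjoint pairs of columns. In each pair, independently in each row, overwrite the second entry by the first with probability $1/r$. Given the original table, the two columns of a pair are now independent uniform selections of one entry per row. Let $\psi\in[0,1/2]$ be half the squared difference of their $\mathrm{CV}_s$ values. Then $\psi$ has conditional mean $v_j$. Unconditionally, the values of $\psi$ for different pairs are iid, and $\mathbb E\psi^2\le a/2$. Hence $\operatorname{Var}v_j\le a/(2\lfloor r/2\rfloor)\le a/(r-1)$.

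The blocks are independent and $b(r-1)=m/s$, which gives the claim. □

**Theorem 2** *For every model $A$, every $D$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\hat R-R|\le\frac{10}\delta\Big(\sqrt{\hat V}+\frac sm\Big).$$

*Proof.* Given the table, $\hat R$ is a function of the independent variables $c_i$. It has mean $\bar\mu$ and variance $v=\bar v/b\ge\bar vs/m$.

Consider the series (2) for this function. A difference $\Delta_J\hat R$ vanishes if $c'_i=c_i$ for some $i\in J$. Every other choice of $(c_i')_{i\in J}$ has probability $r^{-|J|}$ and occurs in $\hat V$, with $y$ equal to the hidden labels. So the series is at most $\hat V$.

Each of the following inequalities fails with probability at most $\delta/4$:

$$v\le\frac{4\hat V}\delta,\qquad|\hat R-\bar\mu|\le2\sqrt{\frac v\delta},\qquad|\bar\mu-R|\le2\sqrt{\frac{as}{\delta m}},\qquad a\le\max\Big\{2\bar v,\frac{16s}{\delta m}\Big\}.$$

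The first follows from Theorem 1, and is trivial if $v=0$. The second and third follow from Chebyshev's inequality and Lemma 3. So does the fourth: if $a>16s/(\delta m)$, then $\mathbb P(\bar v<a/2)\le4s/(am)<\delta/4$.

When all four hold,

$$|\hat R-R|\le(2+2\sqrt2)\sqrt{\frac v\delta}+\frac{8s}{\delta m}\le\frac{4+4\sqrt2}{\delta}\sqrt{\hat V}+\frac{8s}{\delta m}.\qquad\square$$

## 4 Width of the interval

The statistic $\hat V$ probes the algorithm with labels that may be wrong. The next condition ensures that such labels also occur in genuine samples.

**Noise condition** There is an $\eta>0$ such that $\mathbb P(Y=y\mid X=x)\ge\eta$ for all $x$ and $y$.

It holds, for example, whenever a fixed positive fraction of the labels is replaced by uniformly random ones. It differs from the margin condition in [1], and it does not restrict the algorithm.

**Theorem 3** *Under the noise condition, if $s\ge14t/\eta$, then for every model*
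$$\mathbb E\hat V\le\frac{14}{\eta}\cdot\frac{t\sigma^2+1/4}{n}.$$
*Thus, for $s=\lceil14t/\eta\rceil\le n\le m$, the interval of Theorem 2 has expected width at most*
$$C(\delta,\eta)\Big(\sigma\sqrt{\frac tn}+\frac1{\sqrt n}+\frac tm\Big). \tag{3}$$

*Proof.* If $J$ meets two blocks, then $\Delta_J\hat R=0$. If $J$ lies in one block, then $\Delta_J\hat R=\Delta_J\mathrm{CV}_s/b$. By the noise condition, the sum of a nonnegative function over $y\in\mathcal Y^J$ is at most $\eta^{-|J|}$ times its expectation over the true labels. Hence

$$\mathbb E\hat V\le\frac1b\sum_{\emptyset\ne J\subseteq[s]}(3/\eta)^{|J|}\,\mathbb E(\Delta_J\mathrm{CV}_s)^2,$$

where now both $Z$ and $Z'$ are drawn from $D^s$.

We have $\Delta_JF_I=0$ unless $J\subseteq I$. In that case $\Delta_JF_I$ is a signed sum of $2^{|J|}$ copies of $F_I$. All these copies, over all $I$, depend on different sets of variables, so they are orthogonal. Therefore $\mathbb E(\Delta_J\mathrm{CV}_s)^2=2^{|J|}\sum_{I\supseteq J}\mathbb EF_I^2$, and

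$$\mathbb E\hat V\le\frac1b\sum_{l\ge1}\Big(1+\frac6\eta\Big)^l\zeta_l\le\frac1b\sum_{l\ge1}\Big(\frac{14t}{\eta s}\Big)^l\Big(\frac s{2t}\Big)^l\zeta_l\le\frac{14t}{\eta sb}\Big(\sigma^2+\frac1{4t}\Big).$$

The last step uses $14t\le\eta s$ and Lemma 1 with $u=t$. Since $sb=n$, this is the first claim. Jensen's inequality gives (3). □

A wrong guess of $\eta$ can make the interval long, but it cannot make it invalid.

We now show that (3) cannot be improved and that the noise condition cannot simply be dropped. Part (a) adapts the rare-example argument of [4, 12] to our setting.

**Theorem 4** *Let $\delta\le1/16$ and $t\le n$, and consider any interval valid at level $\delta$. Each lower bound below holds with probability at least $1/2$.*

*(a) Suppose the interval is black-box and $\mathcal X$ is uncountable with measurable points. For every $A$, and every $D$ under which the errors of some two classifiers differ by $g$, the width is at least $g\big(1-\delta^{t/(2(n+m))}\big)$.*

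*(b) Let $\mathcal X=[0,1]$ and $\mathcal Y=\{0,1\}$. For each $\sigma_0\in[0,1/8]$ there are $A$ and $D$, with $\sigma\le\sigma_0$ and $\eta=g=1/4$, for which the width is at least $(1+\sigma_0\sqrt t)/(8\sqrt n)$, whatever $m$ is.*

*(c) There are a model $A$ and a noise-free binary $D$ with $\sigma=0$ for which the width is at least $t/(6n)$, whatever $m$ is.*

*Proof.* (a) Under $(A,D)$, the inputs in the training sets submitted to $A$ form countably many random variables, each with countably many atoms. So there is a point $x^*$, not an atom of $D_{\mathcal X}$, that is almost surely never submitted. Let $D'$ draw a fixed example $(x^*,y^*)$ with probability $q$ and draw from $D$ otherwise, where $(1-q)^{n+m}=\sqrt\delta$.

Take $f_0,f_1$ with $\epsilon(f_1)-\epsilon(f_0)=g$. Modify them at $x^*$ so that $f_0$ is right there and $f_1$ is wrong. Let $A_i$ output $f_i$ if its training set contains $x^*$, and let it agree with $A$ otherwise. Under $D'$, the risks of $A_0$ and $A_1$ differ by at least $g(1-(1-q)^t)$, which is the stated bound.

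With probability $\sqrt\delta$, all $n+m$ draws from $D'$ come from $D$. Given this event, the interval for $(A_i,D')$ has the same law as the interval for $(A,D)$. So the latter misses each of the two risks with probability at most $\delta/\sqrt\delta\le1/4$.

(b) Under $D_\theta$, let $X$ be uniform, and let $\mathbb P(Y=1\mid X=x)$ be $1/2+\theta$ for $x<1/2$ and $1/4$ otherwise. Take $D=D_0$. The two constant classifiers have errors $3/8$ and $5/8$.

Put $u=t^{-1/2}$ and $B=\sin\big(u\sum_{i\le t}(2Y_i-1)I(X_i<1/2)\big)$. Let $A$ predict $1$ exactly on $[\,1/2,\ 1/2+2\sigma_0(1+B))$. Its error under $D_\theta$ is $3/8+\theta/2+\sigma_0(1+B)$, so $\sigma\le\sigma_0$. Also

$$\mathbb E_\theta B=\operatorname{Im}\chi^t,\qquad\chi=\tfrac12(1+\cos u)+\mathrm i\,\theta\sin u .$$

This vanishes at $\theta=0$. Let $\theta=1/(4\sqrt n)$. Then $|\chi|^t\ge(1-1/(4t))^t\ge3/4$, and $\arg\chi=\arctan(2\theta\tan(u/2))$ lies in $[0.9\,\theta u,\,1.1\,\theta u]$. As $\theta\sqrt t\le1/4$, we get $\mathbb E_\theta B\ge\theta\sqrt t/2$. So the risks under $D_0$ and $D_\theta$ differ by at least $\theta(1+\sigma_0\sqrt t)/2$.

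The marginals on $\mathcal X$ agree, and $\mathrm{KL}(D_\theta^n\|D_0^n)\le2n\theta^2=1/8$. By Pinsker's inequality, the two laws of the data are within $1/4$ in total variation. Under $D_0$, the interval therefore contains both risks with probability at least $3/4-2\delta$.

(c) Under $D$, let $Y=0$ always. Let $A$ output the constant $1$ if it sees a label $1$, and the constant $0$ otherwise. Then $R=\sigma=0$. Let $D'$ have the same marginal on $\mathcal X$, with $Y=1$ independently with probability $q=1/(2n)$. The risk under $D'$ is at least $(1-q)(1-(1-q)^t)\ge t/(6n)$. Since $(1-q)^n\ge1/2$, the argument of (a) shows that under $D$ the interval misses this value with probability at most $2\delta$. It misses $0$ with probability at most $\delta$. □

The bound in (a) is at least $\frac34gt/(n+m)$, and it applies to the pair constructed in (b). So for $m\ge n$, every valid black-box interval has, on that pair, expected width at least a universal constant times $\sigma_0\sqrt{t/n}+1/\sqrt n+t/m$.

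## 5 Consistency with few extra labels

Theorem 3 needs $n$ to be a sizable multiple of $t$, whereas ten-fold CV has $n=10t/9$. In this section we show that any fixed ratio above one is enough for any fixed accuracy. We also treat noise-free labels.

Let $Z_1,\dots,Z_n$ be independent variables with values in finite sets, and let $0<s<n$. A *partial sample* assigns to each position either a value or a blank. Its size is the number of values. Write $Z_I$ for $Z$ with the positions outside $I$ blanked. Let $W$ be obtained from $Z$ by keeping each entry independently with probability $\rho=s/n$ and blanking the others. Call a positive function of partial samples *admissible* if filling one blank at most doubles it.

**Lemma 4** *Let $p=(1-\rho)/4$. For every admissible $g$,*
$$\mathbb E\Big[\big(\mathbb E[g(W)\mid Z]\big)^{-p}\Big]\cdot\mathbb E\big[g(W)^p\big]\le1 .$$

*Proof.* We keep $\rho$ fixed and use induction on the number of coordinates.

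With one coordinate, scale $g$ to equal $1$ at the blank, so that $x=g(Z_1)\in(0,2]$. The two factors sum to $\mathbb Eh(x)$, where

$$h(x)=(\rho x+1-\rho)^{-p}+\rho x^p+1-\rho .$$

The derivative $h'(x)$ has the sign of $\psi(x)=(1+p)\ln(\rho x+1-\rho)-(1-p)\ln x$. We have $\psi(1)=0$, and on $(0,2]$

$$x\psi'(x)=2p-\frac{(1+p)(1-\rho)}{\rho x+1-\rho}\le2p-\frac{1-\rho}2=0 .$$

So $h\le h(1)=2$ on $(0,2]$. Two positive numbers with sum at most $2$ have product at most $1$.

Write $\|\xi\|_q=(\mathbb E\xi^q)^{1/q}$. The claim then reads $\|\mathbb E[g(W)\mid Z]\|_{-p}\ge\|g(W)\|_p$. For the induction step, fix $Z_{>1}$. The function $g_1(w_1)=\mathbb E[g(w_1,W_{>1})\mid Z_{>1}]$ is admissible. With norms taken over the first coordinate only,

$$\big\|\mathbb E[g(W)\mid Z]\big\|_{-p}\ge\|g_1(W_1)\|_p\ge\mathbb E\big[\bar g(W_{>1})\mid Z_{>1}\big],\qquad\bar g(w)=\|g(W_1,w)\|_p .$$

The second step is Jensen's inequality, since $\|\cdot\|_p$ is concave on positive functions for $0<p\le1$. The function $\bar g$ is admissible. Take $\|\cdot\|_{-p}$ over $Z_{>1}$ and apply the induction hypothesis. □

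To move a typical sample into a given event of constant probability, one may have to change about $\sqrt n$ of its entries. The next lemma shows that a bounded number is enough if we may first choose among a bounded number of random subsamples.

**Lemma 5** *Let $G$ be a set of partial samples of size $s$. Suppose $\mathbb P(Z_I\in G)\ge\pi>0$ for an independent uniform $s$-subset $I$. Let $0<\delta<1$, and let the integer $k\le s$ satisfy*
$$k\ge1+\frac{4n}{n-s}\log_2\frac2{\pi\delta}.$$
*Then, with probability at least $1-\delta$ over $Z$, at least a $2^{-k}$ fraction of the sets $C$ of size $s-k$ are such that $Z_C$ extends to a member of $G$.*

*Proof.* For an ordering $o$ of the positions, let $G_o$ consist of the partial samples of size at least $s$ whose first $s$ values, in the order $o$, form a member of $G$. Let $d_o(w)$ be the least number of blanks of $w$ that must be filled to reach $G_o$. Set $d_o(w)=k+1$ if this cannot be done with at most $k$ blanks.

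Take $o$ uniformly at random and put $g(w)=\mathbb E_o2^{-d_o(w)}$. Filling one blank lowers $d_o$ by at most one, so $g$ is admissible. The size of $W$ is binomial with mean and median $s$. Therefore $\mathbb Eg(W)^p\ge\mathbb Eg(W)\ge\pi/2$. By Lemma 4 and Markov's inequality, with probability at least $1-\delta$,

$$\mathbb E[g(W)\mid Z]\ge(\pi\delta/2)^{1/p}\ge2^{1-k}.$$

For such $Z$, we have $\mathbb P(d_o(W)\le k\mid Z)\ge2^{-k}$.

If $d_o(W)\le k$, then $W$ has at least $s-k$ values, and the first $s-k$ of them extend to a member of $G$. Given that $W$ has at least $s-k$ values, the positions of the first $s-k$ form a uniform subset independent of $Z$. The claim follows. □

This suggests testing the CV estimate against a few inserted examples. Fix $t<s<n$ and $\beta,\delta\in(0,1)$, and set

$$r=\Big\lceil\frac8\beta\ln\frac6\delta\Big\rceil,\quad m=n(r-1),\quad k=\Big\lceil1+\frac{4n}{n-s}\log_2\frac{24}{\beta\delta}\Big\rceil,\quad M=\Big\lceil2^k\ln\frac6\delta\Big\rceil .$$

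If $k>s$, output $[0,1]$. Otherwise proceed as follows.

- Draw $M$ independent uniform subsets of $S$ of size $s-k$. We call them *cores*.
- Complete each core in all possible ways by $k$ of the other inputs in $S$ and $U$, with arbitrary labels. Compute $\mathrm{CV}_s$ on each completion.
- Let $R^-$ be the smallest value found minus $\beta$, and let $R^+$ be the largest value plus $\beta$.

**Theorem 5** *For every model $A$ and every $D$, we have $R\in[R^-,R^+]$ with probability at least $1-\delta$.*

*Proof.* The event $\mathrm{CV}_s\ge R-\beta$ has probability at least $\beta$ under $D^s$. This is trivial if $R<\beta$. Otherwise, take expectations in $\mathrm{CV}_s\le R-\beta+I(\mathrm{CV}_s\ge R-\beta)$.

Form the table of Section 3.3. Let $\pi_0$ be the probability, given the table, that a uniform $s$-subset of $S$ lies in this event. Choose $s$ rows at random and shuffle each of them. Then $\pi_0$ is the conditional expectation of the fraction of the $r$ resulting columns that lie in the event. Unconditionally, these columns are iid from $D^s$. By Jensen's inequality, the Chernoff bound for the fraction also applies to $\pi_0$. Hence $\mathbb P(\pi_0<\beta/2)\le e^{-r\beta/8}\le\delta/6$.

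Fix a table with $\pi_0\ge\beta/2$. Apply Lemma 5 to the positions $c_i$, with $\pi=\beta/2$ and failure probability $\delta/6$. Outside the failure event, at least a $2^{-k}$ fraction of all cores extend, by table entries from other rows, to a sample with $\mathrm{CV}_s\ge R-\beta$. The $M$ draws miss all such cores with probability at most $(1-2^{-k})^M\le\delta/6$.

The procedure tries every labeling, including the hidden one. So $R^+\ge R$ with probability at least $1-\delta/2$. The same argument applied to $1-\mathrm{CV}_s$ handles $R^-$. □

To bound the width, fix one core and let $\Gamma$ be the largest value of $|\mathrm{CV}_s-R|$ over its completions. Then

$$\mathbb E\,|R^\pm-(R\pm\beta)|\le M\,\mathbb E\Gamma. \tag{4}$$

Although $\Gamma$ is a maximum over many completions, with noisy labels it is controlled by the spread.

**Lemma 6** *Under the noise condition, for $1\le u<s-t$,*
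$$\mathbb E\Gamma\le\left(1+\sqrt{\frac{e(n+m)}{\eta(s-t-u)}}\right)^k\sqrt{\sigma^2+\frac1{4u}} .$$

*Proof.* Put $\lambda=(t+u)/s$ and $\tau^2=\sigma^2+1/(4u)$. For a subset $J$ of the $k$ added positions, let $\phi_J$ be the sum of those $F_I$ for which $I$ meets the added positions exactly in $J$. Then $\mathrm{CV}_s-R=\sum_J\phi_J$. The function $\phi_J$ depends only on the core and the examples in $J$, and is symmetric in the latter.

Let $|J|=j$. Using $\binom{s-k}{l-j}\le\binom{s-j}{l-j}=\binom sl\binom lj/\binom sj$, we have under $D^s$

$$\mathbb E\phi_J^2=\sum_{l\ge1}\frac{\binom{s-k}{l-j}}{\binom sl}\zeta_l\le\binom sj^{-1}\sum_{l\ge1}\binom lj\zeta_l\le\binom sj^{-1}\frac{\tau^2}{(1-\lambda)^j}.$$

The last step combines Lemma 1 with $\binom lj\lambda^l(1-\lambda)^j\le1$.

Bound the maximum of $\phi_J^2$ by its sum over all sets of $j$ inputs outside the core and all their labelings. These inputs are iid and independent of the core. The noise condition therefore gives

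$$\mathbb E\max\phi_J^2\le\binom{n+m}j\eta^{-j}\,\mathbb E\phi_J^2\le\Big(\frac{e(n+m)}{\eta s(1-\lambda)}\Big)^j\tau^2 .$$

Take square roots and sum over $J$. □

Without noise, Theorem 4(c) shows that we need some tolerance to wrong labels. Define

$$\omega_k=\mathbb E\sup_{T'}|\epsilon(A(T'))-R|,$$

where $T'$ ranges over the sequences that differ from $T\sim D^t$ in at most $k$ places. Outer expectation is used if necessary.

**Lemma 7** *For every $A$ and $D$,*
$$\mathbb E\Gamma\le\omega_k+\frac k{s-t}+\sqrt{\frac{\ln2+k\ln(K(n+m))}{2(s-t)}} .$$

*Proof.* For a completion, let $\bar\epsilon$ be the average true error of the classifiers trained in computing $\mathrm{CV}_s$. Each training sequence is within $k$ changes of an iid sequence that does not depend on the completion. So $\mathbb E\max|\bar\epsilon-R|\le\omega_k$.

Condition on the inputs outside the core and fix a completion. In each split, the added test examples contribute at most $k/(s-t)$ in absolute value to the difference between test error and true error. The test examples from the core are iid and independent of the classifier. By Hoeffding's lemma, their contribution $\xi$ satisfies $\mathbb Ee^{\theta\xi}\le e^{\theta^2/(8(s-t))}$ for all real $\theta$. By Jensen's inequality, so does its average over the splits.

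There are at most $(K(n+m))^k$ completions. The maximal inequality for sub-Gaussian variables now bounds $\mathbb E\max|\mathrm{CV}_s-\bar\epsilon|$ by the last two terms in the claim. □

Consider a sequence of models and distributions indexed by $t\to\infty$, with $K$ fixed. We need one of the following two conditions.

**Concentration with noise** The noise condition holds with a fixed $\eta$, and $\sigma\to0$.

**Robust concentration** For every fixed $k$, $\omega_k\to0$.

The first holds for every model whose error converges in probability to a constant on a fixed distribution satisfying the noise condition. The second holds if $\sigma\to0$ and replacing one training example always changes the error by at most $c_t\to0$, since then $\omega_k\le\sigma+kc_t$. It also holds for binary empirical risk minimization over classes of VC dimension $o(t)$. This follows from uniform convergence, because $k$ changes move each empirical error by at most $k/t$.

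**Theorem 6** *Fix $\beta,\gamma,\delta\in(0,1)$. Let $n=\lceil(1+\gamma)t\rceil$ and $s=\lfloor(t+n)/2\rfloor$, with $t$ large enough that $s>t$. The interval above uses at most $8n\ln(6/\delta)/\beta$ unlabeled examples and is valid at level $\delta$. Under either concentration condition,*
$$\mathbb E\,|R^\pm-(R\pm\beta)|\to0\qquad\text{as }t\to\infty .$$

*Proof.* Validity is Theorem 5. The numbers $r$, $k$ and $M$ stay bounded, while $s-t$ grows linearly in $t$. Under the first condition, Lemma 6 with $u=\lfloor(s-t)/2\rfloor$ gives $\mathbb E\Gamma\to0$. Under the second, Lemma 7 does. Now apply (4). □

The total number of examples has the optimal order. In the setting of Theorem 4(a), with $\beta\le g/6$, an interval of width at most $3\beta$ with probability above $1/2$ requires $n+m\ge gt\ln(1/\delta)/(12\beta)$. A supervised black-box method needs labels for all of these examples, whereas Theorem 6 needs labels for $\lceil(1+\gamma)t\rceil$ of them.

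For model selection, suppose that a fixed $D$ satisfies the noise condition and that one of $N$ fixed candidates is Bayes consistent for $D$. That candidate has $\sigma\to0$. The guarantee $R^+_{j^*}$ in (1) is then at most the Bayes error plus $\beta+o(1)$ in probability, whatever the other candidates do.

## 6 Conclusions

An assumption-free guarantee for a learning algorithm has to average out ordinary fluctuations, and it has to exclude failures that the available sample does not show. The second task is what makes certification from labeled data so costly. With finitely many labels, it can be carried out using unlabeled examples. The resulting intervals are always valid. Under the noise condition and with $m\ge n\ge14t/\eta$, the first attains the optimal order of width. Under either concentration condition, the second asymptotically reaches any fixed accuracy with barely more labels than one training run uses.

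We make no claim of practicality. The constants are large, the dependence on $\delta$ in Theorem 2 has not been optimized, and computing $\hat V$ as defined takes exponentially many runs. The second interval needs only polynomially many runs for fixed $\beta,\gamma,\delta,K$ if each $\mathrm{CV}_s$ is estimated from random splits. By Hoeffding's inequality and a union bound, this can be done at the price of widening each side by a further $\beta$ and doubling $\delta$. The degree of the polynomial is large, and finding the least number of runs that suffices remains open.
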